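# A One-Third Speed Limit for Online Softmax Classification with Deep Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

The test cross-entropy of neural networks often decays like the $-1/3$ power of training time, and this exponent has been conjectured to be independent of the architecture. Existing derivations treat a single softmax layer or assume a student that is already aligned with its teacher. We prove that online SGD on hard labels cannot sustain any exponent above $1/3$ in deep networks that learn their features. The result covers ReLU networks of any fixed depth and width, with any multi-index teacher whose classes touch. For scale-invariant teachers it also covers general architectures that end in a normalization layer, including transformers. The inputs are high-dimensional and may be correlated and non-Gaussian. Learning rate and weight decay may follow any polynomially bounded schedule, even an adaptive one. The exponent is attained at every depth: in a solvable deep network, every constant learning rate gives one-third laws for loss and error, with prefactors that do not depend on the rate. The same network beats $1/3$ if gradient noise is removed, and it reaches exponent $1$ if its layers use separate learning rates.

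## 1 Introduction

Empirical power laws are used to forecast how the loss of a large model falls with training (Kaplan et al., 2020; Hoffmann et al., 2022). A recent explanation attributes the exponent to the softmax. Liu et al. (2026a) derived the value $1/3$ for one softmax layer that learns a peaked target by gradient flow. Kühn, Thelge and Rosenow (2026) solved the hard-label version with SGD noise. They showed that thin layers of examples around the decision boundaries produce a one-third law for both loss and error.

Both theories describe one layer on fixed features, while the measurements they aim to explain come from multilayer perceptrons and transformers. Liu and Gore (2026) conjecture that architecture and data affect only the prefactor. Liu et al. (2026b) argue that the loss of a multilayer model cannot fall faster than the one-third power. Kühn et al. leave open whether feature learning changes the exponent. There is reason to think that it might, because the logit scale of a deep network is a product of layer norms and can grow much faster than any one of them.

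We therefore ask whether depth, feature learning and scheduling, in any combination, allow SGD to sustain a faster power law. We work in the usual regime of the statistical physics of learning, with fixed hidden widths and a large input dimension $N$. Time $\alpha$ is the number of updates divided by $N$.

**Our contributions.** We prove that the answer is no, under assumptions (A1)–(A5) below. For a deep ReLU network, Theorem 5 shows that on any time interval where the test loss $\mathcal L$ is small,

$$
\log\frac1{\mathcal L(\alpha_1)}\le C\log(2+\alpha_0)+C\int_{\alpha_0}^{\alpha_1}\mathcal L(\alpha)^3\log^2(2+\alpha)\,d\alpha .
$$

A decay $\alpha^{-p}$ with $p>1/3$ would keep the right side bounded while the left side diverges. A similar inequality holds for normalized networks, however their inner layers are trained. These are statements about the SGD iterates at finite $N$. They use no alignment or symmetry ansatz, no closed set of order parameters, and no stability condition on the step size. Theorem 7 shows that the exponent is attained at every depth. Proposition 8 shows that the bound needs both gradient noise and a shared learning rate.

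The mechanism is as follows, ignoring logarithms. Let $\lambda$ be the squared norm of the weights that can contribute to a confident prediction. At learning rate $\eta$ it grows no faster than $\dot\lambda\lesssim\eta\mathcal L$. A small loss forces the prediction to switch within a layer of width $\mathcal L$, so the per-example gradients in that layer are large. They inject noise into the input weights, and the network can tolerate this noise only if $\eta\lesssim\lambda\mathcal L^2$ on average. Hence

$$
\frac{d\log\lambda}{d\alpha}\lesssim\mathcal L^3 ,
$$

whereas a vanishing loss requires $\lambda\to\infty$. The difficult step is the restriction on $\eta$. Later layers can ignore a noisy feature, cancel it against another, or outvote it. We construct a bounded potential that accounts for all these strategies at once.

We write $x\cdot y$ and $|x|$ for the Euclidean (Frobenius) inner product and norm, and $\|\cdot\|$ for the operator norm. Brackets $\langle\cdot\rangle$ average over a fresh example. The notation $f\asymp g$ means that $f/g$ stays between two positive constants, and $f\sim g$ means that $f/g\to1$.

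## 2 Related work

The closest result is that of Kühn et al. (2026). For a one-layer student with standard Gaussian inputs and a permutation-symmetric state, they show that $\eta\propto\alpha^{-\gamma}$ gives the loss exponent $(1-\gamma)/3$ for $0\le\gamma<1$. The boundary-layer picture and the split of the weights into alignment and residual variance are theirs. One-third error laws for perceptrons appear in Biehl and Riegler (1994) and Sclocchi and Wyart (2024).

Lee et al. (2026) use scaling arguments and experiments to extend the one-layer picture to adaptive optimizers. Liu et al. (2026b) treat models with several softmax functions through an aligned-student ansatz under gradient flow. Our theorem establishes the speed limit they propose in the case of hard labels and SGD, but for a different reason, since in our setting gradient flow can violate it. That depth and feature learning can improve exponents is known in spectral models (Bordelon et al., 2025; Watanabe et al., 2026).

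The high-dimensional scaling is that of Saad and Solla (1995), made rigorous by Goldt et al. (2019) and Ben Arous et al. (2022). We use their reduction to differential equations only in Section 5.

Several ingredients of the proof are known.

- Norm identities for homogeneous networks are used by Du et al. (2018) and Lyu and Li (2020). Kunin et al. (2021) describe how SGD breaks the associated conservation laws.
- Ma and Ying (2021) relate first-layer gradients to input gradients.
- Mousavi-Hosseini et al. (2023) use integration by parts to control the weights outside the teacher subspace.
- Lemma 3 adapts the interface-energy bound of Modica and Mortola (1977).
- Traces of resolvents serve as potentials in Batson et al. (2012).

The new step is Lemma 4, which combines these ideas into a restriction on the learning rate that holds whatever the later layers do.

## 3 Online dynamics of a deep softmax student

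### 3.1 Model assumptions

The integers $k,m,S,K,J,b$, all hidden widths, and a constant $\kappa\ge1$ are fixed independently of $N$.

*(A1) Inputs.* An input $\xi\in\mathbb R^{N\times S}$ consists of $S$ tokens of dimension $N$. Vector inputs have $S=1$. The input has mean zero and density $e^{-V}$, where $V\in C^2$ and $\kappa^{-1}I\preceq\nabla^2V\preceq\kappa I$.

*(A2) Hard labels with touching classes.* The label depends on a $k$-dimensional projection of the tokens. After a rotation, write $\xi=(u,z)$, where $u\in\mathbb R^{k\times S}$ contains the first $k$ rows. Then $y=y(u)\in\{1,\dots,K\}$ for a fixed measurable function $y$. There are labels $y_+\ne y_-$, a unit vector $\nu\in\mathbb R^{k\times S}$, a number $r_0>0$ and a set $\Sigma$ such that

$$
y(u+s\nu)=y_\pm\qquad\text{for }u\in\Sigma,\quad 0<\pm s<r_0 .
$$

Here $\Sigma$ is the graph, in direction $\nu$, of a bounded measurable function on a bounded subset of $\nu^\perp$ of positive measure. It is a point if $kS=1$. We call the teacher *conic* if $y(tu)=y(u)$ for all $t>0$.

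*(A3) Deep student.* The input layer is a matrix $W\in\mathbb R^{m\times N}$. A *head* is a map $F:x_0\mapsto x_J\in\mathbb R^K$ of the form

$$
x_j=A_j\sigma_j(x_{j-1})+\theta_j,\qquad j=1,\dots,J .
$$

Each $\sigma_j$ acts entrywise as $t\mapsto\max(t,\rho_jt)$ with $\rho_j\in[0,1]$. Each $A_j$ and each bias may be confined to a linear subspace, which allows convolutions, diagonal gains and absent biases. The logits $f$ have one of two forms.

- *ReLU network:* $f=F(W\xi+\theta_0)$. Its depth is $H=J+1$.
- *Normalized network:* $f=F(\psi_\mu(W\xi))$. The *trunk* $\psi_\mu$ is any composition of $C^1$ maps and ReLUs with $|\psi_\mu|\le\kappa$. It may change with the step $\mu$ by any rule that uses only past examples. In this case the teacher is assumed conic.

With $p=\operatorname{softmax}(f)$, the loss on one example is $\ell=-\log p_y$, and the test loss is $\mathcal L=\langle\ell\rangle$.

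*(A4) Online SGD.* Let $\Theta$ collect $W$ and all $A_j,\theta_j$. With $b$ fresh examples per step and gradients computed by backpropagation,

$$
\Theta_{\mu+1}=\Big(1-\frac{\chi_\mu}N\Big)\Theta_\mu-\frac{\eta_\mu}{bN}\sum_{i=1}^b\nabla_\Theta\ell(\xi^{\mu,i}),\qquad\alpha=\frac\mu N . \tag{1}
$$

The learning rate $\eta_\mu\ge0$ and the weight decay $\chi_\mu\ge0$ may depend on everything that precedes the current batch.

*(A5) Polynomial bounds.* Initially $|\Theta_0|\le\kappa$. The numbers $\eta_\mu$ and $\chi_\mu$, and the norm of the backpropagated Jacobian of $\psi_\mu$, are at most $\kappa(1+\alpha)^\kappa$.

We speak of the *homogeneous case* when the inputs are standard Gaussian, the teacher is conic, and the student is a ReLU network without biases.

**Assumption scope.** Update (1) uses the normalization of Kühn et al., with $W$ equal to their weights divided by $\sqrt N$. Assumption (A2) holds as soon as two classes meet along a piece of Lipschitz hypersurface. Their argmax teacher is conic, as is any bias-free ReLU teacher. A pre-normalization transformer with a final LayerNorm is a normalized network, provided its inner weights grow at most polynomially. In that case $W$ embeds the tokens, and the head consists of the last normalization gain and the output matrix. The inner blocks may be trained by Adam or any other method.

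Constants $c,C>0$ may change from line to line. In Sections 3 and 4 they depend on $\kappa$, $b$, the teacher and the fixed dimensions, but not on $N$ or on the schedules. Times are multiples of $1/N$, and a time integral means $N^{-1}$ times a sum over steps.

### 3.2 Useful norm and residual covariance

Split $W=(M,W_\perp)$ so that $W\xi=Mu+W_\perp z$, and put $\Omega=W_\perp W_\perp^\top$. The matrices $M$ and $\Omega$ generalize the alignment and the residual variance of the one-layer theory. Let

$$
\mathcal N=\sum_{j=1}^J\big(|A_j|^2+j|\theta_j|^2\big).
$$

The *useful norm* is $\mathcal U=|M|^2+\mathcal N+\sum_{j=0}^J|\theta_j|^2$ for a ReLU network and $\mathcal U=|M|^2+\mathcal N$ for a normalized network. It leaves out $W_\perp$, which noise alone can inflate.

Fix a horizon $T\ge1$, and let $\Pi$ stand for any quantity of the form $CT^C$. For an observable $O$, the drift is $\dot O_\mu=N\,\mathbb E_\mu[O_{\mu+1}-O_\mu]$, where $\mathbb E_\mu$ conditions on the past. Call step $\mu$ *regular* if $|\Theta_i|\le(2+i/N)^{C_0}$ for all $i\le\mu$.

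**Lemma 1 (Polynomial growth).** *There is a constant $C_0$ such that, with probability at least $1-\Pi/N$, all steps $\mu\le NT$ are regular.*

Define

$$
\mathcal E=\mathcal L\quad\text{in the homogeneous case},\qquad
\mathcal E=\Big(\mathcal L+\frac1{2+\alpha}\Big)\log(2+\alpha)\quad\text{otherwise}.
$$

Below, $\nabla\ell$ is the gradient with respect to the input at fixed label.

**Lemma 2 (The loss limits the drift).** *Consider a regular step $\mu\le NT$. Let $B$ be a symmetric $N\times N$ matrix of rank at most $k+m$ such that the maps $\xi\mapsto e^{tB}\xi$ preserve labels. Then*

$$
|\langle\nabla\ell\cdot B\xi\rangle|\le C\|B\|\,\mathcal E . \tag{2}
$$

*Moreover, there is a constant $C_1$ such that*

$$
\dot{\mathcal U}\le C_1\eta\mathcal E-2\chi\,\mathcal U+\Pi/N . \tag{3}
$$

We track the bound (3) with the sequence

$$
\lambda_0=\mathcal U_0+1,\qquad
\lambda_{\mu+1}=\lambda_\mu+\frac1N\big[C_1\eta_\mu\mathcal E_\mu-2\chi_\mu(\lambda_\mu-1)\big]. \tag{4}
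$$

Our probability bounds are empty unless $N\ge\Pi$, so we assume this throughout. In particular $2\chi_\mu\le N$ and $\lambda_\mu\ge1$.

## 4 Boundary-layer noise limits the decay of the loss

**A small loss forces large gradients.** On a teacher boundary, one of the two adjacent labels has probability at most $1/2$. The loss for that label must fall from $\log2$ to nearly zero within a distance of order $\mathcal L$.

**Lemma 3 (Boundary-layer energy).** *There are $c,\mathcal L_*>0$ with the following property. For every Lipschitz logit function with $\mathcal L\le\mathcal L_*$, and every direction $d=(\nu,-w)$ with $|w|\le1$,*

$$
\langle(\nabla\ell\cdot d)^2\rangle\ge\frac c{\mathcal L}. \tag{5}
$$

**The noise cannot be hidden.** Large gradients feed $\Omega$. This alone need not harm the network, because the noise could accumulate in feature directions that are already useless. We therefore use the potential

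$$
\Psi=\operatorname{tr}\big[\Omega(\Omega+\lambda)^{-1}\big]\in[0,m], \tag{6}
$$

a smoothed count of the feature directions in which residual noise exceeds the available signal. It hardly responds to noise in directions that are already saturated. The freedom to choose $w$ in Lemma 3 lets us cancel those directions and still cross the teacher boundary. So there is always noise of the size given by (5) in the remaining directions.

**Lemma 4 (Growth of the potential).** *At every regular step $\mu\le NT$ with $\mathcal U\le\lambda$ and $\mathcal L\le\mathcal L_*$,*

$$
\dot\Psi\ge c\,\frac{\eta^2}{\lambda^2\mathcal L}-C\,\frac{\eta\mathcal E}\lambda-\frac{m\chi}{2\lambda}-\frac\Pi N . \tag{7}
$$

Since $\Psi$ is bounded, the first term cannot dominate for long. This is the precise form of the restriction $\eta\lesssim\lambda\mathcal L^2$.

**Theorem 5 (One-third speed limit).** *Assume (A1)–(A5). Put $\Lambda=\log(1/\mathcal L)$ for a ReLU network and $\Lambda=\log\log(1/\mathcal L)$ for a normalized network. There are constants $\mathcal L_*\in(0,1/e)$ and $C$ such that, for every $T\ge1$, the following holds with probability at least $1-CT^C/N$. On every interval $[\alpha_0,\alpha_1]\subset[0,T]$ throughout which $\mathcal L\le\mathcal L_*$,*

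$$
\Lambda(\alpha_1)\le C\log(2+\alpha_0)+C\int_{\alpha_0}^{\alpha_1}\mathcal L(\alpha)^3\log^2(2+\alpha)\,d\alpha . \tag{8}
$$

*In the homogeneous case the factor $\log^2(2+\alpha)$ can be omitted.*

The horizon $T$ may grow as a small power of $N$, so the limit $N\to\infty$ need not be taken first.

**Corollary 6 (No faster power law).** *Let $p>1/3$, $\Gamma>0$ and $\alpha_0\ge1$. There is a horizon $T$, independent of $N$ and of the schedules, such that*

$$
\Pr\big[\mathcal L(\alpha)\le\Gamma\alpha^{-p}\text{ for all }\alpha\in[\alpha_0,T]\big]=O(1/N).
$$

*In the homogeneous case this also holds for $p=1/3$ and all sufficiently small $\Gamma$. For ReLU networks and sufficiently large $\alpha_0$, one can take $T=\alpha_0^C$.*

## 5 The exponent is attained at every depth

Take standard Gaussian inputs, $k=S=b=1$, and the binary teacher $y=\operatorname{sgn}u$. The student is any fully connected bias-free network of depth $H=J+1\ge2$ with leaky slope $\rho\in(0,1]$. Initialize it with a single active path. All hidden weights on the path equal $a>0$, the output column is $a(1,-1)^\top/\sqrt2$, and all weights off the path vanish. SGD preserves this form. We call it the *chain*.

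The active first-layer field is $h=Du+\sqrt\Delta\,G$, where $G$ is a standard Gaussian independent of $u$. The logit gap is $g\,\varsigma(h)$. Here $g=a^J$, and $\varsigma$ is positively homogeneous with slopes $s_+=\sqrt2$ and $s_-=\sqrt2\rho^J$ on the two half-lines. Put

$$
r=\sqrt{D^2+\Delta},\qquad\beta=gr,\qquad v=g^2\Delta,
$$

$$
c_0=\frac{\pi^2}{12\sqrt{2\pi}}\Big(\frac1{s_+}+\frac1{s_-}\Big),\qquad c_1=\frac{s_++s_-}{2\sqrt{2\pi}} .
$$

Let $\mathcal L_0(\beta)=\langle\log(1+e^{-\beta|\varsigma(G)|})\rangle$ and $P=-\beta\mathcal L_0'(\beta)$. The test loss and the classification error are

$$
\mathcal L=\mathcal L_0(\beta)+c_1g(r-D),\qquad\epsilon_g=\pi^{-1}\arccos(D/r). \tag{9}
$$

As $N\to\infty$, SGD without weight decay follows

$$
\begin{aligned}
\dot D&=\eta\big[PD/r^2+c_1g(1-D/r)\big],\\
\dot\Delta&=-2\eta\,(\Delta/r^2)(c_1\beta-P)+\eta^2g^2n,\\
\tfrac d{d\alpha}a^2&=2\eta X,\qquad X=P-c_1g(r-D),
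\end{aligned} \tag{10}
$$

where $n=\langle\varsigma'(h)^2(1+e^{yg\varsigma(h)})^{-2}\rangle$. With $\Phi$ the standard normal distribution function, define

$$
\mathcal B(v)=\frac1{\sqrt{2\pi}}\sum_\pm s_\pm^2\int_0^\infty\Big[(1+e^{s_\pm x})^{-2}+\tanh\Big(\frac{s_\pm x}2\Big)\Phi\Big(-\frac x{\sqrt v}\Big)\Big]dx .
$$

**Theorem 7 (Fixed learning rate at any depth).** *Let $H\ge2$, let $\eta>0$ be constant, and start (10) from any state with $D\ge0$, $\Delta>0$ and $a>0$. Then*

$$
v\to v_*=\frac{\pi^2}{3s_+s_-},\qquad\eta g^2\to\frac{4c_0}{\mathcal B(v_*)},
$$

$$
\mathcal L\sim\Big(\frac{c_0\mathcal B(v_*)}{3\alpha}\Big)^{1/3},\qquad
\epsilon_g\sim\frac{\sqrt{v_*}}{2\pi c_0}\,\mathcal L . \tag{11}
$$

The chain belongs to the homogeneous case, so Corollary 6 is sharp up to the constant $\Gamma$. In contrast to the one-layer model, the prefactors in (11) do not depend on $\eta$. The later layers adjust their gain until the effective learning rate $\eta g^2$ reaches a fixed value.

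**Proposition 8 (Two ways past the limit).**

1. *Delete the noise term $\eta^2g^2n$ from (10), keep $\eta$ constant, and start with $D\ge0$, $\Delta>0$ and $a=r$. Then $\mathcal L\asymp\alpha^{-H/(H+2)}$.*
2. *Keep the noise, but use the rate $\varepsilon/g^2$ for the input layer and $\varepsilon^2a^2$ for the other layers. There are $v_0,\varepsilon>0$ such that $\mathcal L\asymp\alpha^{-1}$ from every initial state with $D\ge0$, $\beta\ge1$ and $0<v\le v_0$. Both rates are polynomially bounded.*

The order $\alpha^{-1}$ is that of the Bayes-optimal error for this teacher (Opper and Haussler, 1991).

## 6 Discussion and scope

In the networks studied here, the one-third exponent results from a conflict between two uses of one learning rate. The rate must be large to increase the logit scale, and small to keep the input layer precise. Depth, normalization and scheduling do not remove this conflict. Proposition 8 shows that separate rates can remove it.

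The result has several limits.

- Theorem 5 is one-sided. A network can learn more slowly or stall, and we prove a matching curve only for the chain.
- It concerns sustained decay along one run. The term $\log(2+\alpha_0)$ allows previously accumulated norm to be converted into a steep drop over a limited window. It therefore does not impose the exponent $1/3$ on the final losses of runs tuned separately for each budget.
- The widths are fixed while $N$ is large, and the constants depend on them.
- The general bound is for the loss. We determine the classification error only for the chain.
- Soft targets, discrete inputs, and coordinatewise adaptive updates of the input layer or head are not covered.

## Appendix A Proofs

### A.1 Preliminaries

**Inputs.** Assumption (A1) has the following consequences, uniformly in $N$.

(F1) For a unit direction $d$, both $d\cdot\xi$ and $d\cdot\nabla V$ are centered and sub-Gaussian with variance proxy $\kappa$. For $d\cdot\xi$ this is the standard concentration bound under $\nabla^2V\succeq\kappa^{-1}I$ (Bakry et al., 2014). For $d\cdot\nabla V$, Taylor's theorem gives

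$$
1=\int e^{-V(\xi-td)}d\xi\ge e^{-\kappa t^2/2}\langle e^{t\,d\cdot\nabla V}\rangle .
$$

(F2) The Poincaré inequality $\operatorname{Var}\phi\le\kappa\langle|\nabla\phi|^2\rangle$ holds (same reference). Also $\kappa^{-1}I\preceq\operatorname{Cov}\xi\preceq\kappa I$. The lower bound follows from $\langle(d\cdot\xi)(d\cdot\nabla V)\rangle=1$ and Cauchy–Schwarz.

(F3) The density $e^{-U}$ of $u$ is bounded below on bounded sets. Indeed, $\nabla^2U$ is a conditional mean of $\nabla_u^2V$ minus a covariance matrix, so $\nabla^2U\preceq\kappa I$. Average the resulting inequality

$$
U(t)\le U(u)+\nabla U(u)\cdot(t-u)+\tfrac\kappa2|t-u|^2
$$

over $u$. The middle term averages to $-kS$. The entropy $\langle U\rangle$ is at most that of a Gaussian with covariance $\kappa I$. Hence $U(t)\le C(1+|t|^2)$.

**Backpropagation.** Let $e\in\mathbb R^{m\times S}$ be the backpropagated derivative of $\ell$ with respect to $W\xi$. The gradient of a locally Lipschitz function vanishes almost everywhere on its zero set. The chain rule therefore holds almost everywhere at each ReLU, whatever slope in $[0,1]$ is used at the kink. Thus

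$$
\nabla_W\ell=e\,\xi^\top,\qquad\nabla\ell=W^\top e\quad\text{for almost every }\xi . \tag{12}
$$

Let $\mathcal H=-\sum_ap_a\log p_a$. Then $f\cdot\nabla_f\ell=\ell-\mathcal H$. Applying $\sigma_j(t)=\sigma_j'(t)t$ layer by layer, starting from the output, gives

$$
A_j\cdot\nabla_{A_j}\ell+\sum_{i\ge j}\theta_i\cdot\nabla_{\theta_i}\ell=\ell-\mathcal H,\qquad1\le j\le J . \tag{13}
$$

For a ReLU network, one more step gives

$$
e\cdot W\xi+\sum_{i\ge0}\theta_i\cdot\nabla_{\theta_i}\ell=\ell-\mathcal H . \tag{14}
$$

Projecting a gradient onto the subspace that contains its parameter does not change these inner products.

**Size of one step.** Write the batch as $\Xi=(\xi^1,\dots,\xi^b)\in\mathbb R^{N\times bS}$. Let $Z$ be its last $N-k$ rows, and put $E=b^{-1}(e^1,\dots,e^b)$. Then

$$
W_{\mu+1}=(1-\chi/N)W_\mu-(\eta/N)E\,\Xi^\top . \tag{15}
$$

At a regular step $\mu\le NT$ we have $|E|\le\Pi$, and the gradients with respect to $A_j$ and $\theta_j$ are at most $\Pi(1+|W\xi|)$. By (F1), the matrices $W\Xi$ and $W_\perp Z$ and the first $k$ rows of $\Xi$ have fourth moments at most $\Pi$. Also $\mathbb E|\Xi|^4\le CN^2$. Hence the increments of $M$, $A_j$ and $\theta_j$ have conditional $L^4$ norm at most $\Pi/N$. The increments of $|W|^2$, $\Omega$, $\mathcal N$ and $\mathcal U$ have conditional $L^2$ norm at most $\Pi/N$.

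In particular, summing (13) over $j$ gives

$$
\dot{\mathcal N}=2J\eta\langle\mathcal H-\ell\rangle-2\chi\mathcal N+O(\Pi/N). \tag{16}
$$

**Concentration.** Let $\mu_*$ be the first step that is not regular. Suppose the increments of an observable $O$ have conditional $L^2$ norm at most $\Pi/N$ at regular steps. Its martingale part, stopped at $\min(\mu_*,NT)$, has variance at most $\Pi/N$. By Doob's inequality, with probability at least $1-\Pi/N$,

$$
\Big|O_{\mu'}-O_\mu-\frac1N\sum_{\mu\le i<\mu'}\dot O_i\Big|\le\frac12\qquad\text{for all }\mu\le\mu'\le\min(\mu_*,NT). \tag{17}
$$

We use (17) for four observables. Since $N\ge\Pi$, drift errors of size $\Pi/N$ contribute at most another $1/2$ over the whole horizon.

### A.2 Lemma 1: polynomial growth

Let $p_1,p_2,p_3$ denote increasing polynomials in $\alpha$ that do not depend on $C_0$ or $T$. Since $\mathcal H-\ell\le\log K$, equations (16) and (17) give $\mathcal N\le p_1(\alpha)$ up to and including step $\min(\mu_*,NT)$. By (A5), $|e|\le p_2(\alpha)$ on the same range.

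Put $\mathcal W=1+|W|^2+|\theta_0|^2$, with $\theta_0=0$ for a normalized network. By (15) and (F2),

$$
\dot{\mathcal W}\le2\eta\langle|e|\,|W\xi+\theta_0|\rangle+C\eta^2p_2(\alpha)^2+\Pi/N\le p_3(\alpha)\sqrt{\mathcal W}+\Pi/N .
$$

By (17), the running maximum $\mathcal W^*$ satisfies $\mathcal W^*\le\mathcal W_0+1+\alpha p_3(\alpha)\sqrt{\mathcal W^*}$. Therefore $\mathcal W^*\le2(\mathcal W_0+1)+\alpha^2p_3(\alpha)^2$.

These estimates bound $|\Theta|^2\le\mathcal N+\mathcal W$ by a polynomial independent of $C_0$, up to and including step $\min(\mu_*,NT)$. For sufficiently large $C_0$ this forces $\mu_*>NT$. ∎

### A.3 Lemma 2: the loss limits the drift

Since $e^{tB}$ preserves labels, a change of variables gives

$$
\big\langle\ell\big(f(e^{tB}\xi),y(\xi)\big)\big\rangle=\int\ell(\xi)\,e^{-V(e^{-tB}\xi)-tS\operatorname{tr}B}\,d\xi .
$$

The function $f$ is Lipschitz, so we may differentiate at $t=0$:

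$$
\langle\nabla\ell\cdot B\xi\rangle=\big\langle\ell\,(B\xi\cdot\nabla V-S\operatorname{tr}B)\big\rangle . \tag{18}
$$

We now prove (2) together with

$$
\langle\mathcal H-\ell\rangle\le C\mathcal E . \tag{19}
$$

Let $\mathsf P_u$ project onto the first $k$ coordinates, and let $\mathsf P_\perp$ project onto the row space of $(0,W_\perp)$. By (12),

$$
e\cdot Mu=\nabla\ell\cdot\mathsf P_u\xi,\qquad e\cdot W_\perp z=\nabla\ell\cdot\mathsf P_\perp\xi . \tag{20}
$$

The flow of $\mathsf P_\perp$ always preserves labels. The flow of $\mathsf P_u$ does so for a conic teacher.

**General case.** Let $\mathsf P$ project onto the range of $B$. The factor multiplying $\ell$ in (18) is at most $\|B\|Y$ in absolute value, where $Y=|\mathsf P\xi|\,|\mathsf P\nabla V|+S(k+m)$. By (F1), $\Pr(Y>t)\le Ce^{-ct}$. At a regular step, $\langle\ell^2\rangle\le(2+\alpha)^C$. Cauchy–Schwarz gives

$$
\langle\ell Y\rangle\le t\mathcal L+\langle\ell^2\rangle^{1/2}\langle Y^2\mathbf 1\{Y>t\}\rangle^{1/2}.
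$$

Taking $t$ to be a large multiple of $\log(2+\alpha)$ proves (2).

For $\varepsilon\in(0,1)$ and $x\ge0$ we have $-x\log x\le x\log(1/\varepsilon)+\varepsilon$. Apply this to the incorrect classes, and use $1-p_y\le\ell$ and $-p_y\log p_y\le\ell$. This gives $\mathcal H-\ell\le\ell\log(1/\varepsilon)+K\varepsilon$. The choice $\varepsilon=1/(2+\alpha)$ proves (19).

**Homogeneous case.** Let $\mathsf P$ project onto the sum of the ranges of $B$, $\mathsf P_u$ and $\mathsf P_\perp$. Write $\mathsf P\xi=R\omega$, with independent radius $R$ and unit direction $\omega$. The label depends only on $\omega$, and

$$
\ell=\log\sum_ae^{R\gamma_a},\qquad\gamma_a=f_a(\omega)-f_y(\omega).
$$

Condition on $\omega$, and let $\gamma=\max_a\gamma_a\ge0$.

- If $\gamma=0$, then $\ell$ is nonincreasing in $R$, so $\mathbb E[R^2\ell]\le\mathbb E[R^2]\,\mathbb E[\ell]$.
- If $\gamma>0$, then $\max(\log2,R\gamma)\le\ell\le\log K+R\gamma$, so $\mathbb E[R^2\ell]\le C(1+\gamma)\le C\,\mathbb E[\ell]$.

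Thus $\langle R^2\ell\rangle\le C\mathcal L$. Since $\nabla V=\xi$, equation (18) gives (2). By (14) and (20), $\ell-\mathcal H=\nabla\ell\cdot(\mathsf P_u+\mathsf P_\perp)\xi$, so (19) follows from (2).

**The useful norm.** Equations (16) and (19) control $\mathcal N$. The drift of $|M|^2$ is

$$
-2\eta\langle e\cdot Mu\rangle-2\chi|M|^2+O(\Pi/N).
$$

For a normalized network, apply (20) and (2) with $B=\mathsf P_u$. For a ReLU network, (14) shows that the gradient part of the drift of $|M|^2+\sum_{j\ge0}|\theta_j|^2$ is

$$
2\eta\langle\mathcal H-\ell\rangle+2\eta\langle e\cdot W_\perp z\rangle .
$$

Apply (19) to the first term and (2) with $B=\mathsf P_\perp$ to the second. This proves (3). ∎

### A.4 Lemma 3: boundary-layer energy

Let $\mathcal T$ be the set of inputs with $u=u_0+s\nu$ for some $u_0\in\Sigma$ and $|s|<r_0$. By (F3), $\Pr(\mathcal T)\ge p_0>0$ uniformly in $N$. The set $\mathcal T$ is a disjoint union of segments $\{\xi_0+sd:|s|<r_0\}$ with $\xi_0=(u_0,z_0)$. Parametrize $u_0$ by its projection onto $\nu^\perp$. The change of coordinates is a shear, so Lebesgue measure on $\mathcal T$ is $d\xi_0\,ds$.

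Let $\varpi(\xi_0)$ be the infimum of $e^{-V}$ on the segment through $\xi_0$. We first show that

$$
\int\varpi\,d\xi_0\ge c . \tag{21}
$$

Since $|d|^2\le2$, (F1) gives $\langle(d\cdot\nabla V)^2\rangle\le2\kappa$. The subset of $\mathcal T$ on which $(d\cdot\nabla V)^2\le4\kappa/p_0$ therefore has probability at least $p_0/2$. For $\xi$ in this subset, Taylor's theorem gives $V\le V(\xi)+C$ on the whole segment through $\xi$. Integrating $\varpi\ge e^{-C}e^{-V(\xi)}$ over the subset gives $2r_0\int\varpi\,d\xi_0\ge e^{-C}p_0/2$, which is (21).

Now fix a segment and $0<\varepsilon\le r_0$. At $s=0$, one of the labels $y_\pm$ has loss at least $\log2$. Consider the interval of length $\varepsilon$ next to $s=0$ on which that label is correct. Either $\ell\ge\frac12\log2$ on the whole interval, or $\ell$ changes by at least $\frac12\log2$ within it. Using Cauchy–Schwarz in the second case, we obtain in both cases

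$$
\int_{-r_0}^{r_0}\Big[\varepsilon\Big(\frac{d\ell}{ds}\Big)^2+\frac\ell\varepsilon\Big]ds\ge\frac{(\log2)^2}4 .
$$

Multiply by $\varpi$, integrate over $\xi_0$, and use (21). There is a constant $c_2>0$ with

$$
\varepsilon\langle(\nabla\ell\cdot d)^2\rangle+\mathcal L/\varepsilon\ge c_2 .
$$

If $\mathcal L\le\mathcal L_*:=c_2r_0/2$, the choice $\varepsilon=2\mathcal L/c_2$ is allowed. It gives (5) with $c=c_2^2/4$. ∎

### A.5 Lemma 4: growth of the potential

On the convex set $\{\Omega\succeq0,\ \lambda\ge1\}$, the function $\Psi$ has bounded first and second derivatives. The first derivatives are

$$
\partial_\Omega\Psi=Q:=\lambda(\Omega+\lambda)^{-2},\qquad\partial_\lambda\Psi=-\frac t\lambda,\qquad t:=\operatorname{tr}(Q\Omega)\in[0,m/4].
$$

Taylor's theorem, (4) and (15) give

$$
\dot\Psi=-2\eta\langle e\cdot QW_\perp z\rangle+\frac{\eta^2}N\,\mathbb E_\mu\operatorname{tr}\big(QEZ^\top ZE^\top\big)-\frac t\lambda\big(C_1\eta\mathcal E+2\chi\big)+O(\Pi/N). \tag{22}
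$$

Here the contribution $-2\chi t$ from the decay of $\Omega$ has cancelled the contribution $+2\chi t$ from the decay of $\lambda$. The third term is at least $-C\eta\mathcal E/\lambda-m\chi/(2\lambda)$. We estimate the other two.

**Contraction.** By the singular value decomposition, $QW_\perp=W_\perp B$. The matrix $B$ equals $\lambda(W_\perp^\top W_\perp+\lambda)^{-2}$ on the row space of $W_\perp$ and vanishes on its orthogonal complement. It is symmetric, has rank at most $m$ and norm at most $1/\lambda$, and acts only on $z$. By (12) and (2),

$$
|\langle e\cdot QW_\perp z\rangle|\le C\mathcal E/\lambda . \tag{23}
$$

**Noise.** By (F2), $\mathbb E[Z^\top Z]\succeq\kappa^{-1}(N-k)I$, and each entry of $Z^\top Z$ has variance at most $CN$. Chebyshev's inequality gives $Z^\top Z\succeq\frac N{2\kappa}I$ outside an event of probability $C/N$. The trace in (22) is nonnegative and $|E|\le\Pi$, so

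$$
\frac1N\,\mathbb E_\mu\operatorname{tr}\big(QEZ^\top ZE^\top\big)\ge\frac1{2\kappa b}\langle e\cdot Qe\rangle-\frac\Pi N . \tag{24}
$$

To bound $\langle e\cdot Qe\rangle$ from below, choose

$$
w=W_\perp^\top(\Omega+\lambda)^{-1}M\nu,\qquad d=(\nu,-w).
$$

We have $|M\nu|^2\le\mathcal U\le\lambda$ and $\|W_\perp^\top(\Omega+\lambda)^{-1}\|\le1/(2\sqrt\lambda)$. Hence $|w|\le1/2$. Furthermore,

$$
Wd=M\nu-\Omega(\Omega+\lambda)^{-1}M\nu=\lambda(\Omega+\lambda)^{-1}M\nu .
$$

By (12) and Cauchy–Schwarz,

$$
(\nabla\ell\cdot d)^2=(e\cdot Wd)^2\le\lambda^2|M\nu|^2\,|(\Omega+\lambda)^{-1}e|^2\le\lambda^2\,e\cdot Qe .
$$

Lemma 3 now gives $\langle e\cdot Qe\rangle\ge c/(\lambda^2\mathcal L)$. Inserting this, (23) and (24) into (22) proves (7). ∎

### A.6 Theorem 5: one-third speed limit

We work on the event of Lemma 1, and on the events (17) for $\mathcal U-\lambda$ and $\log\lambda-\Psi$. Their intersection has probability at least $1-\Pi/N$.

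**The sequence $\lambda$ dominates the useful norm.** Put $O=\mathcal U-\lambda+1$. Then $O_0=0$, and (3) and (4) give $\dot O\le-2\chi O+\Pi/N$. Suppose $O_{\mu'}>0$, and let $\mu<\mu'$ be the last earlier step with $O_\mu\le0$. By (17),

$$
O_{\mu'}\le(1-2\chi_\mu/N)O_\mu+1\le1 .
$$

Hence $\mathcal U\le\lambda$ throughout $[0,T]$.

**A small loss requires a large $\lambda$.** For a ReLU network, $|e\cdot M\nu|^2\le2\lambda^H$. When $\mathcal L\le\mathcal L_*$, Lemma 3 with $w=0$ then gives $\mathcal L\ge c\lambda^{-H}$. For a normalized network, $|f|\le C\lambda^{J/2}$, so $\mathcal L\ge\exp(-C\lambda^{J/2})$. In both cases

$$
\Lambda\le C+C\log\lambda . \tag{25}
$$

Decrease $\mathcal L_*$ so that $\mathcal L_*<1/e$ and so that $\mathcal L\le\mathcal L_*$ implies $\lambda\ge1+m/4$.

**Eliminating the schedule.** Consider a step with $\mathcal L\le\mathcal L_*$, and put $x=\eta/\lambda$. By (4) and concavity of the logarithm, the drift of $\log\lambda$ is at most $C_1x\mathcal E-2\chi+2\chi/\lambda$. By Lemma 4, the drift of $\log\lambda-\Psi$ is then at most

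$$
Cx\mathcal E-c\,\frac{x^2}{\mathcal L}-2\chi\Big(1-\frac{1+m/4}\lambda\Big)+\frac\Pi N\le C'\mathcal L\mathcal E^2+\frac\Pi N .
$$

In the last step we maximized over $x$ and dropped the nonpositive weight-decay term. Since $0\le\Psi\le m$, equation (17) gives

$$
\log\lambda(\alpha_1)\le\log\lambda(\alpha_0)+m+1+C'\int_{\alpha_0}^{\alpha_1}\mathcal L\mathcal E^2\,d\alpha . \tag{26}
$$

At regular steps, $\eta\mathcal E$ is polynomially bounded in $\alpha$. So (4) gives $\log\lambda(\alpha_0)\le C\log(2+\alpha_0)$. In the homogeneous case $\mathcal L\mathcal E^2=\mathcal L^3$. Otherwise

$$
\mathcal L\mathcal E^2\le4\big[\mathcal L^3+(2+\alpha)^{-3}\big]\log^2(2+\alpha),
$$

and the second term has a bounded integral. Combining (25) and (26) proves (8). ∎

### A.7 Corollary 6: no faster power law

We may increase $\alpha_0$ until $\Gamma\alpha_0^{-p}\le\mathcal L_*$. Suppose that $\mathcal L\le\Gamma\alpha^{-p}$ on $[\alpha_0,T]$. For $p>1/3$, the right side of (8) with $\alpha_1=T$ is bounded independently of $T$, while the left side tends to infinity with $T$. So (8) fails for a sufficiently large fixed $T$, and this has probability $O(1/N)$.

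For a ReLU network the left side is at least $p\log T-\log\Gamma$. With $C$ the constant in (8), the choice $T=\alpha_0^{5C}$ gives a contradiction for large $\alpha_0$. In the homogeneous case with $p=1/3$ and $C\Gamma^3\le1/12$, the integral term is at most $\frac1{12}\log T+O(1)$, and the same choice works. ∎

### A.8 Theorem 7: fixed learning rate at any depth

Constants in the remaining proofs may depend on $\rho$ and $H$. Bounds along a trajectory may also depend on its initial state and learning rates.

**The equations.** Units off the path have zero output and receive zero backpropagated signal, so their weights stay zero. The weights $a$ on the path receive identical updates.

Write $x_-=\max(-x,0)$. Then $\log(1+e^{-x})=\log(1+e^{-|x|})+x_-$, and

$$
\langle(yh)_-\rangle=\tfrac12\big(\langle|h|\rangle-\langle yh\rangle\big)=(r-D)/\sqrt{2\pi}.
$$

The two signs of $h$ contribute equally to this average, which gives the loss in (9). The formula for $\epsilon_g$ is the usual Gaussian angle formula.

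By (1), the drifts of $D$, $\Delta$ and $a^2$ are, up to $O(1/N)$,

$$
-\eta\,\partial_D\mathcal L,\qquad-4\eta\Delta\,\partial_\Delta\mathcal L+\eta^2\langle e^2\rangle,\qquad-2\eta g\,\partial_g\mathcal L .
$$

Since $\langle e^2\rangle=g^2n$, these are the right sides of (10). The increments have variance $O(N^{-2})$, and the vector field is smooth for $\Delta,a>0$. Doob's and Gronwall's inequalities give convergence in probability on bounded time intervals, as in Goldt et al. (2019).

**Elementary estimates.** Conditioning on $h$ gives, with $\varphi=\Phi'$,

$$
n=\sum_\pm s_\pm^2\int_0^\infty\Big[(1+e^{s_\pm\beta t})^{-2}+\tanh\Big(\frac{s_\pm\beta t}2\Big)\Phi\Big(-\frac{tD}{\sqrt\Delta}\Big)\Big]\varphi(t)\,dt . \tag{27}
$$

Put $q=\min(1,1/\beta)$, and abbreviate $\varsigma=\varsigma(G)$. Since $c_1=\frac12\langle|\varsigma|\rangle$,

$$
P=\Big\langle\frac{\beta|\varsigma|}{1+e^{\beta|\varsigma|}}\Big\rangle\asymp\min(\beta,1/\beta),\qquad
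c_1\beta-P=\frac\beta2\Big\langle|\varsigma|\tanh\frac{\beta|\varsigma|}2\Big\rangle\asymp\beta^2q . \tag{28}
$$

For $D\ge0$ we also have

$$
g(r-D)=\frac v\beta\cdot\frac r{r+D}\asymp\frac v\beta,\qquad\epsilon_g\asymp\frac{\sqrt\Delta}r\le q(1+\sqrt v). \tag{29}
$$

By (27), $cq\le n\le C(q+\epsilon_g)$. The equation for $\Delta$ therefore gives, with constants independent of $\eta$,

$$
\eta g^2q\,(c\eta-C\Delta)\le\dot\Delta\le\eta g^2q\,\big(C\eta(1+g\sqrt\Delta)-c\Delta\big). \tag{30}
$$

**Global bounds.** We have $\dot D>0$ whenever $D\ge0$. After an arbitrarily short time we may thus assume $D\ge D_->0$. We obtain four bounds in turn.

1. By (30), $\dot\Delta>0$ for small $\Delta$. Hence $\Delta\ge\Delta_->0$.
2. By (28) and (29), $X<0$ for large $v$. Since $v\ge g^2\Delta_-$, this gives $g\le g_+$.
3. Given $g\le g_+$, (30) shows that $\dot\Delta<0$ for large $\Delta$. Hence $\Delta\le\Delta_+$.
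4. We have $\beta X\ge c\min(\beta^2,1)-c_1v$. For a suitable constant $r_1$, this is positive when $r\ge r_1$ and $g$ is small. For $r\le r_1$ we use $X=c_1gD-(c_1\beta-P)\ge c_1gD_--Cg^2r_1^2$, which is also positive for small $g$. Hence $g\ge g_->0$.

With these bounds, (10) gives $\dot D\asymp D^{-2}$. The solution is therefore global, and $\beta\asymp D\asymp\alpha^{1/3}$.

**Convergence.** Substitute $x=\beta t$ in (27) and in the Gaussian integrals defining $P$ and $\mathcal L_0$. As $D\to\infty$, uniformly for $(g,\Delta)$ in the rectangle just found,

$$
\beta P\to c_0,\qquad\beta\mathcal L_0\to c_0,\qquad\beta g(r-D)-v/2\to0,\qquad\beta n-\mathcal B(v)\to0 .
$$

Introduce the slow time $d\tau=\eta\,d\alpha/\beta$, which tends to infinity. Put $A=a^2$, so that $v=A^J\Delta$. Then

$$
\frac{dA}{d\tau}=vF_1+o(1),\qquad\frac{d\Delta}{d\tau}=vF_2+o(1),
$$

$$
F_1=\frac{2c_0}v-c_1,\qquad F_2=\frac{\eta\mathcal B(v)}\Delta-2c_1 .
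$$

We have $\mathcal B'>0$. Substituting $x=\sqrt v\,t$ in the second term of $\mathcal B$, and using that $\tanh(x)/x$ decreases, gives $(\mathcal B(v)/v)'<0$. Hence, throughout the open quadrant,

$$
\partial_AF_1<0,\qquad\partial_\Delta F_1<0,\qquad\partial_AF_2>0,\qquad\partial_\Delta F_2<0 .
$$

The limiting planar system has a unique equilibrium, given by $v=2c_0/c_1=v_*$ and $\eta A^J=4c_0/\mathcal B(v_*)$. The signs above show that it is a sink. They also show that $(F_1,F_2)$ has negative divergence, so Dulac's criterion excludes periodic orbits.

The limit set of a bounded solution of an asymptotically autonomous system is a union of complete orbits of the limiting system (Markus, 1956). Here that set is a compact subset of the open quadrant. By the Poincaré–Bendixson theorem, each of these orbits comes arbitrarily close to the equilibrium at arbitrarily negative times. Since the equilibrium is stable, the orbit is the equilibrium itself. This proves the convergence of $v$ and $\eta g^2$.

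**Prefactors.** Let $g_*=\lim g$. Then (10) gives

$$
\dot D\sim\frac{\eta\,(c_0+c_1v_*/2)}{g_*D^2}=\frac{2c_0\eta}{g_*D^2},
\qquad\text{so}\qquad
\beta^3\sim6c_0\eta g_*^2\,\alpha=\frac{24c_0^2}{\mathcal B(v_*)}\,\alpha .
$$

By (9), $\mathcal L\sim2c_0/\beta$ and $\epsilon_g\sim\sqrt{v_*}/(\pi\beta)$. This proves (11). ∎

### A.9 Proposition 8: two ways past the limit

**Without noise.** Equations (10) give $\frac d{d\alpha}r^2=2\eta X=\frac d{d\alpha}a^2$. Thus $a=r$ and $\beta=r^H$ at all times. The quantity $\delta=1-D/r\in[0,1]$ satisfies

$$
\dot\delta=-\eta c_1r^{H-2}\,\delta(2-\delta).
$$

After a short time $r\ge D\ge D_->0$, so $\delta$ decays exponentially. Since $P$ is bounded, $r^2\le C(1+\alpha)$. Hence $g(r-D)=\beta\delta$ also decays exponentially. It follows that $\frac d{d\alpha}r^2=2\eta P(r^H)+O(e^{-c\alpha})$, which forces $r\to\infty$. Using $P\sim c_0/\beta$, we get $r^{H+2}\sim(H+2)c_0\eta\alpha$. Therefore $\mathcal L\sim c_0r^{-H}\asymp\alpha^{-H/(H+2)}$.

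**With separate rates.** By (28) and (29), we can choose $v_0\le1$ so that $X\asymp\mathcal L\asymp n\asymp1/\beta$ in the region $\mathcal R=\{D\ge0,\ \beta\ge1,\ v\le v_0\}$. With the stated rates,

$$
\frac{\dot g}g=J\varepsilon^2X,\qquad\frac{\dot r}r=\frac{2\varepsilon X+\varepsilon^2n}{2\beta^2}.
$$

So $g$, $r$ and $\beta$ increase in $\mathcal R$, as does $D$. Equation (30), with the input-layer rate in place of $\eta$, gives

$$
\dot v=g^2\dot\Delta+2v\,\frac{\dot g}g\le\frac\varepsilon\beta\,(C\varepsilon-cv).
$$

For small $\varepsilon$ this is negative at $v=v_0$, so $\mathcal R$ is invariant. Inside $\mathcal R$ we have $c\varepsilon^2\le\dot\beta\le C\varepsilon$, and therefore $\mathcal L\asymp1/\beta\asymp1/\alpha$. Finally, $g(0)\le g\le\beta/r(0)$, so both rates are polynomially bounded. ∎
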